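# Additive and multiplicative tolerance with a guaranteed ratio in multiobjective linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $x^*$ be an efficient point of a linear program with $s$ objectives, and let $k$ be its degree of degeneracy. The supremal tolerance within which all objective coefficients may vary without destroying the efficiency of $x^*$ is NP-hard to compute. We show that one linear program of polynomial size gives an additive tolerance within a factor $O(\sqrt{s+k})$ of the supremal one, whatever the number of variables. This order is exact for the program. For multiplicative tolerance with a scaling matrix of nonnegative rank $\rho\le s$, we obtain in polynomial time a factor of order $\rho+\sqrt{s+k}$, up to logarithms. For a nondegenerate basis, the additive factor $O(\sqrt s)$ extends to simultaneous perturbations of the objectives, the constraint matrix and the right-hand side.

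Keywords: *Multiobjective linear programming, efficient point, tolerance analysis, degeneracy, approximation algorithm.*

## 1 Introduction

Tolerance analysis asks how far the data of a model can move, all at once and independently, before a chosen solution has to be abandoned. It was introduced for linear programming by Wendell [20] and carried over to the weights of a multiobjective problem in [6].

Hladík [9] let all objective coefficients vary. His additive and multiplicative tolerances are computed in polynomial time at a nondegenerate basic solution; at a degenerate one, the method needs all incident edges. Individual tolerances are treated in [10], and further tests for interval objectives in [8, 11]. Checking efficiency for all objectives in an interval matrix is co-NP-complete [12]. Hladík and Sitarz [13] compute the supremal tolerance in exponential time and prove that this task is NP-hard.

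This leaves the question of how close to the supremal tolerance one can get in polynomial time. The tolerance of [9] can be arbitrarily far from it, even with two variables and two objectives (Example 2). The additive problem amounts to maximizing the $\ell_1$ norm over a polyhedron, for which general methods [5] lose a factor of about $\sqrt n$, where $n$ is the number of variables. We prove bounds that do not involve $n$ (Theorems 2 and 3). Our procedures are polynomial at every efficient point. At a nondegenerate basic solution, and for a scaling matrix without zeros, our programs are never worse than those of [9]. We also show that the bounds are sharp for these programs, up to a constant in the additive case and up to logarithms in the multiplicative case. We do not claim that they are optimal among all polynomial algorithms.

The problem under study is

$$\max_{x\in\mathcal M}\ Cx,\qquad \mathcal M:=\{x\in\mathbb R^n: Ax\le b\},\tag{1}$$

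with $C\in\mathbb R^{s\times n}$. Statements on running time assume rational data. Throughout, $x^*\in\mathcal M$ is *efficient*, that is, no $x\in\mathcal M$ has $Cx\ge Cx^*$ and $Cx\neq Cx^*$. Let $B$ index the constraints active at $x^*$, and put

$$k:=|B|-\operatorname{rank}A_B,\qquad r:=s+k.$$

Thus $k=0$ at a nondegenerate basic solution.

Fix a nonzero scaling matrix $G\ge0$ of the size of $C$. A number $\delta>0$ is a *tolerance* if $x^*$ stays efficient for every $\hat C$ such that $|\hat C-C|\le\delta'G$ for some $\delta'<\delta$. For $G>0$ this is the definition of [9]. A zero in $G$ marks a coefficient that is known exactly. The tolerance is called *additive* if $G=ee^T$ and *multiplicative* in general; $G=|C|$ gives percentages. The supremum of all tolerances is denoted by $\delta^{\sup}$, with $\delta^{\sup}=0$ if there is none.

**Notation**

| | |
|---|---|
| $A_{i\bullet}$, $A_B$ | the $i$-th row of $A$, and the rows indexed by $B$ |
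| $e$, $e_j$, $I$ | the all-ones vector, the $j$-th unit vector, the identity matrix |
| $\lvert A\rvert$, $\operatorname{sgn}d$ | entrywise absolute value and sign |
| $\lVert v\rVert_\beta$ | the seminorm $\sum_i\beta_i\lvert v_i\rvert$ given by a vector $\beta\ge0$ |
| $\operatorname{rank}_+G$ | the least inner dimension of a factorization $G=LR$ with $L,R\ge0$ |

## 2 Additive tolerance

The first four lemmas hold for any $G$ and are used again in Section 3. Put

$$M:=\begin{pmatrix}-A_B\\ C\end{pmatrix},\qquad \Gamma:=\begin{pmatrix}0\\ G\end{pmatrix}.$$

Both matrices have $N=|B|+s$ rows, and $\dim\ker M^T\le r$. Define

$$\omega:=\inf\{\delta\ge0:\ Md+\delta\Gamma|d|\ge0\ \text{ and }\ \Gamma|d|\ne0\ \text{ for some } d\}.\tag{2}$$

We estimate $\omega$ by the following system in $H\in\mathbb R^{n\times N}$, $\lambda\in\mathbb R^N$ and $w\in\mathbb R^n$:

$$\begin{gathered}HM=\operatorname{diag}(w),\qquad M^T\lambda=0,\qquad |H|^Te\le\lambda,\\ \delta\,(\Gamma^T\lambda+|H\Gamma|^Te)\le w,\qquad w\ge\Gamma^Te.\end{gathered}\tag{3}$$

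Let $\delta^*$ be the supremum of those $\delta>0$ for which (3) is solvable, and $\delta^*=0$ if there is none. The idea is to express each coordinate of a direction $d$ through the slacks of both the constraints and the objectives. It is in the spirit of affine decision rules [4] and of their use in convex maximization [18].

We need one recent theorem. It enters only the analysis, not the computation.

**Theorem 1** (Reis and Rothvoss [16]). *There is an absolute integer constant $c_0$ with the following property. For every subspace $V\subseteq\mathbb R^N$ and every $\beta\ge0$, there is $\beta'\ge0$ with at most $c_0\dim V$ nonzero entries such that $\|v\|_\beta\le\|v\|_{\beta'}\le2\|v\|_\beta$ for all $v\in V$.*

This is [16, Theorem 1] with $\varepsilon=1/3$, applied to a basis matrix of $V$ whose rows are scaled by $\beta$. Talagrand's earlier theorem [19] could be used instead, at the price of an extra factor $O(\sqrt{\ln 2r})$ in our bounds.

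The first lemma is the usual description of efficiency under interval objectives; compare [12, 13].

**Lemma 1.** *We have $\delta^{\sup}=\omega$.*

*Proof.* The point $x^*$ is inefficient for $\hat C$ exactly when some $d$ satisfies $A_Bd\le0$, $\hat Cd\ge0$ and $\hat Cd\ne0$. If this happens with $|\hat C-C|\le\delta G$, then $Md+\delta\Gamma|d|\ge0$. Moreover $G|d|\neq0$, since otherwise $\hat Cd=Cd$, contrary to the efficiency of $x^*$.

Conversely, let $d$ and $\delta$ be as in (2), and let $\delta'>\delta$. Then $A_Bd\le 0$, and for $\hat C=C+\delta'G\operatorname{diag}(\operatorname{sgn}d)$ the vector $\hat Cd=Cd+\delta'G|d|$ is nonnegative and nonzero. □

Lemmas 2–4 use only that $\Gamma\ge0$, $\Gamma\ne0$ and $\dim\ker M^T\le r$.

**Lemma 2.** *We have $\delta^*\le\omega$.*

*Proof.* Let $(H,\lambda,w)$ solve (3) for some $\delta>0$. Suppose that $t:=Md+\delta'\Gamma|d|\ge0$, where $\delta'\ge0$ and $\Gamma|d|\ne0$. From $\operatorname{diag}(w)d=Ht-\delta'H\Gamma|d|$ we get

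$$w^T|d|\le\lambda^Tt+\delta'e^T|H\Gamma||d|=\delta'(\Gamma^T\lambda+|H\Gamma|^Te)^T|d|\le\frac{\delta'}{\delta}\,w^T|d|.$$

Since $w^T|d|\ge e^T\Gamma|d|>0$, it follows that $\delta'\ge\delta$. □

For $\beta\in\mathbb R^N$, $\beta\ge0$, put

$$K(\beta):=\{x:|Mx|\le\beta\},\qquad h_j(\beta):=\sup\{x_j:x\in K(\beta)\}.$$

**Lemma 3.** *Suppose that (3) is unsolvable for some $\delta>0$. Then there are $x^0\in\mathbb R^n$ and $u\ge0$ with $\Gamma u\ne0$ such that $\beta:=Mx^0+2\delta\Gamma u$ is nonnegative and $h_j(\beta)\ge u_j$ for all $j$.*

*Proof.* The pairs $(H,\lambda)$ with $|H|^Te\le\lambda$ form a polyhedral cone, on which $|H\Gamma|^Te\le\Gamma^T\lambda$. So (3) remains unsolvable if its fourth condition is replaced by $2\delta\Gamma^T\lambda\le w$. By the Farkas lemma, there are $x^0,\dots,x^n\in\mathbb R^n$ and $u',u''\ge0$ with $e^T\Gamma u''>0$ such that

$$\sum_{j=1}^n\big(H_{j\bullet}Mx^j-w_jx^j_j\big)-\lambda^TMx^0+(w-2\delta\Gamma^T\lambda)^Tu'+w^Tu''\le0$$

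for all $(H,\lambda)$ in the cone and all $w\in\mathbb R^n$. Put $u:=u'+u''$. As $w$ is free, $x^j_j=u_j$. Taking $\lambda=e_i$ and $H=\pm e_je_i^T$ for each $i$ gives $|Mx^j|\le Mx^0+2\delta\Gamma u'\le\beta$. □

Lemma 3 makes each coordinate large at a point of its own, whereas (2) requires a single point. We isolate this difficulty in a definition.

Call $\kappa>0$ *$(q,\rho)$-admissible* if the following holds. Let $\mathcal E\subseteq\mathbb R^q$ be any subspace and $K=\mathcal E\cap[-1,1]^q$. Let $f=(f_j)$ be any finite family of affine functions on $\mathcal E$, and put $h_j:=\max_{y\in K}f_j(y)-f_j(0)$. Then for every matrix $R\ge0$ with $\rho$ rows there is $y\in K$ such that

$$\kappa\,R|f(y)|\ge Rh.$$

The next lemma removes the dependence on $n$.

**Lemma 4.** *Let $\rho=\operatorname{rank}_+\Gamma$ and $q=c_0(2r+\rho)$. If $\kappa$ is $(q,\rho)$-admissible, then $\omega\le20\kappa\delta^*$.*

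*Proof.* We may assume $\omega>0$ and $\delta^*<\infty$. Take $\delta>\delta^*$, and let $x^0,u,\beta$ be as in Lemma 3. Write $\Gamma=LR$ with $L,R\ge0$ and inner dimension $\rho$. Let $J$ index the nonzero columns of $\Gamma$. By minimality $L$ has no zero column, so the columns of $R$ outside $J$ vanish. Below, $j$ ranges over $J$.

Since $\omega>0$, the equation $Md=0$ implies $d_j=0$. Hence $e_j$ is in the range of $M^T$, and linear programming duality gives

$$h_j(\gamma)=\min\{\|\varphi\|_\gamma: M^T\varphi=e_j\}\qquad\text{for every }\gamma\ge0.\tag{4}$$

We apply Theorem 1 twice to the weights $\beta$. First apply it to $V:=\ker M^T$ and call the result $\beta^1$. Let $\varphi_j$ attain the minimum in (4) for $\gamma=\beta^1$, and put

$$g^l:=\sum_jR_{lj}|\varphi_j|\in\mathbb R^N,\qquad l=1,\dots,\rho.$$

Next apply it to $V+\operatorname{span}\{g^1,\dots,g^\rho\}$ and call the result $\beta^2$. The vector $\beta':=4\beta^1+\beta^2$ has at most $q$ nonzero entries.

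If $M^T\varphi=e_j$, then $\varphi-\varphi_j\in V$, and the minimality of $\varphi_j$ yields

$$\|\varphi-\varphi_j\|_{\beta^2}\le2\|\varphi-\varphi_j\|_{\beta}\le2\|\varphi-\varphi_j\|_{\beta^1}\le4\|\varphi\|_{\beta^1}.$$

Thus $\|\varphi_j\|_{\beta^2}\le\|\varphi\|_{\beta'}$, and (4) gives $h_j(\beta')\ge\|\varphi_j\|_{\beta^2}$. Consequently, for each $l$,

$$\sum_jR_{lj}h_j(\beta')\ge\|g^l\|_{\beta^2}\ge\|g^l\|_\beta=\sum_jR_{lj}\|\varphi_j\|_\beta\ge\sum_jR_{lj}h_j(\beta)\ge(Ru)_l.\tag{5}$$

Every nonnegative $v\in V$ satisfies $v^T\beta'\le10\,v^T\beta=20\delta\,v^T\Gamma u$. By the Farkas lemma, there is $a\in\mathbb R^n$ with $Ma+20\delta\Gamma u\ge\beta'$. Therefore

$$M(a+x)+20\delta\Gamma u\ge0\qquad\text{for all }x\in K(\beta').\tag{6}$$

Consider the map $x\mapsto y=(M_{i\bullet}x/\beta'_i)_{i:\,\beta_i'>0}$, padded with zero coordinates if necessary. It sends $K(\beta')$ onto a set of the form $\mathcal E\cap[-1,1]^q$. On $K(\beta')$, the vector $y$ determines $Mx$, and hence $x_j$, linearly. So $f_j(y):=a_j+x_j$ is affine, with $h_j=h_j(\beta')$.

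By admissibility and (5), some $d\in a+K(\beta')$ satisfies $\kappa R|d|\ge Ru$. Then $\kappa\Gamma|d|\ge\Gamma u$, so $\Gamma|d|\ne0$, and (6) gives $Md+20\kappa\delta\,\Gamma|d|\ge0$. Hence $\omega\le20\kappa\delta$ for every $\delta>\delta^*$. □

For $\rho=1$ an averaging argument suffices. It combines a Cramér–Rao type estimate with averaging over translates, a device used by Lieb [14].

**Lemma 5.** *The number $4\pi\sqrt q$ is $(q,1)$-admissible.*

*Proof.* Let $\xi$ be a random point of the cube $[-\frac12,\frac12]^q$ with density $g(\xi)=\prod_i2\cos^2(\pi\xi_i)$. Extended by zero, $g$ is continuously differentiable. The variables $\tan(\pi\xi_i)$ are independent, with mean $0$ and variance $1$. Hence the derivative of $g$ in any direction $v\in K$ satisfies

$$\int|\partial_vg|=2\pi\,\mathbb E\Big|\sum_iv_i\tan(\pi\xi_i)\Big|\le2\pi\|v\|_2\le2\pi\sqrt q.$$

Let $\xi^\circ$ be the point of least Euclidean norm in $(\xi+\mathcal E)\cap[-\frac12,\frac12]^q$. Then $Y:=\xi-\xi^\circ$ lies in $K$.

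Fix $j$ with $h_j>0$, and take $v\in K$ with $f_j(v)-f_j(0)=h_j$. As $\xi$ moves along a line $\xi'+tv$ inside the cube, $\xi^\circ$ stays fixed, so $f_j(Y)$ is affine in $t$ with slope $h_j$. Thus $|f_j(Y)|\le\tau$ holds on an interval of $t$ of length at most $2\tau/h_j$. The maximum of $g$ on the line is at most $\frac12\int|\partial_vg(\xi'+tv)|\,dt$. Integrating over all parallel lines, we obtain

$$\Pr\big(|f_j(Y)|\le\tau\big)\le\frac{\tau}{h_j}\int|\partial_vg|\le\frac{2\pi\sqrt q\,\tau}{h_j}.$$

Integration in $\tau$ gives $\mathbb E|f_j(Y)|\ge h_j/(4\pi\sqrt q)$. So $4\pi\sqrt q\;\mathbb E\,R|f(Y)|\ge Rh$. Since $R$ has a single row, some value of $Y$ satisfies this inequality too. □

We can now state the main result.

**Theorem 2** (Additive tolerance). *Let $x^*$ be any efficient point of (1) and let $G=ee^T$. Let $z\in\{0,1\}^N$ indicate the rows of $M$ that belong to $C$, and let $\nu$ be the optimal value of*

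$$\min\ z^T\lambda+\|Hz\|_1\quad\text{subject to}\quad HM=I,\ \ M^T\lambda=0,\ \ |H|^Te\le\lambda.\tag{7}$$

*Then $\delta^*=1/\nu$, read as $0$ if (7) is infeasible and as $\infty$ if $\nu=0$, and*

$$\delta^*\le\delta^{\sup}\le c_1\sqrt{s+k}\ \delta^*,$$

*where $c_1=80\pi\sqrt{3c_0}$ is an absolute constant.*

*Proof.* Here $\Gamma=ze^T$, so the last two conditions of (3) read

$$\delta(z^T\lambda+\|Hz\|_1)e\le w,\qquad w\ge(e^Tz)e.$$

If $(H,\lambda,w)$ solves (3), then $(\operatorname{diag}(w)^{-1}H,\ \lambda/\min_jw_j)$ is feasible for (7), with value at most $1/\delta$. Conversely, a feasible pair with value at most $1/\delta$, multiplied by $e^Tz$, solves (3) with $w=(e^Tz)e$. Hence $\delta^*=1/\nu$.

The first inequality follows from Lemmas 1 and 2. The second follows from Lemmas 1, 4 and 5, since $\rho=1$ and $q=c_0(2r+1)\le3c_0r$. □

After the usual linearization of absolute values, (7) is a linear program with $O(nN+n^2)$ variables and constraints. It needs no edges of $\mathcal M$, and $x^*$ need not be a vertex. We have not tried to optimize $c_1$, but the square root cannot be improved.

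**Proposition 1.** *For all $s\ge1$ and $k\ge0$ there is an additive instance with $\delta^{\sup}/\delta^*\ge\frac18\sqrt{s+k}$.*

*Proof.* Let $p$ be the power of two with $p\le\max\{s,k+1\}<2p$, so that $p>(s+k)/4$. Let $Q$ be a Hadamard matrix of order $p$. If $0\le Qx\le te$, then

$$\|x\|_1\le\sqrt p\,\|x\|_2=\|Qx\|_2\le t\sqrt p.\tag{8}$$

In both instances below, $x^*$ is the origin.

If $p\le s$, take $\mathcal M=\{x:Qx\ge0\}$ and $C=-Q$. Lemma 1 and (8) give $\delta^{\sup}\ge1/\sqrt p$.

Otherwise $p\le k+1$. Take $\mathcal M=\{(x,t):0\le Qx\le te\}$ and the single objective $-t$. The degeneracy is $p-1$, and Lemma 1 and (8) give $\delta^{\sup}\ge1/(1+\sqrt p)$.

In either case, the first $p$ columns of $M$ consist of the blocks $Q$ and $-Q$, followed in the second case by a zero row. Let $\lambda^1,\lambda^2$ be the parts of a feasible $\lambda$ that correspond to the two blocks. The equations $(HM)_{jj}=1$ for $j\le p$ force $e^T\lambda^1+e^T\lambda^2\ge p$. The equation $M^T\lambda=0$ forces $\lambda^1=\lambda^2$ and $z^T\lambda=e^T\lambda^2$. Hence $\nu\ge p/2$ and $\delta^{\sup}/\delta^*\ge\sqrt p/4$.

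Finally, repeat objectives and constraints to reach the prescribed $s$ and $k$. This does not change (2). Nor does it decrease $\nu$, since the columns of $H$ and the entries of $\lambda$ that belong to copies of one row can be added together. □

The method also applies when the constraints are uncertain. Let $x^*$ be a nondegenerate basic solution. Let $\delta^{\rm all}$ be the supremum of those $\delta\ge0$ with the following property: whenever all entries of $A$, $b$ and $C$ change by less than $\delta$, the matrix $\hat A_B$ is nonsingular, the point $\hat A_B^{-1}\hat b_B$ satisfies the other perturbed constraints strictly, and this point is efficient for the perturbed problem.

**Corollary 1.** *For a nondegenerate basic solution, a number $\delta$ with $\delta\le\delta^{\rm all}\le c_1\sqrt s\,\delta$ can be computed in polynomial time.*

*Proof.* For $i\notin B$ put $S_i:=\begin{pmatrix}A_B&b_B\\A_{i\bullet}&b_i\end{pmatrix}$, so that $\det S_i=(b_i-A_{i\bullet}x^*)\det A_B$. The set of perturbations is connected. Hence the first two requirements hold exactly when $A_B$ and all $S_i$ stay nonsingular.

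The entrywise distance from a nonsingular matrix $S$ to singularity is $1/\max_{\|y\|_\infty\le1}\|S^{-1}y\|_1$, by [15]. By Grothendieck's inequality, semidefinite programming bounds this maximum from above within a factor $2$ in polynomial time [1]; see also [7]. So the least of these distances, say $\vartheta$, can be bounded from below within a factor $2$.

Let $\omega$ be given by (2) with $\Gamma=ee^T\in\mathbb R^{N\times n}$. An improving direction for a perturbation of size $\delta'$ satisfies $d\ne0$ and $\hat Md\ge0$, so $\omega\le\delta'$. Conversely, for $\delta'>\omega$ there is $d$ with $\hat Md>0$, where $\hat M=M+\delta'e(\operatorname{sgn}d)^T$. Thus $\delta^{\rm all}=\min\{\vartheta,\omega\}$. By Lemmas 2, 4 and 5, exactly as in the proof of Theorem 2, program (7) with $z=e$ bounds $\omega$ from below within a factor $c_1\sqrt s$. □

**Example 1.** For the problem of [9, Example 1],

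$$A_B=\begin{pmatrix}3&4\\3&1\end{pmatrix},\qquad C=\begin{pmatrix}2.5&2\\3.5&0.65\end{pmatrix}.$$

The tolerance found there is about $0.7161$, while $\delta^{\sup}=7/8$. The pair

$$H=\begin{pmatrix}\frac19&-\frac49&0&0\\[2pt]-\frac{20}{161}&0&\frac{60}{161}&-\frac{60}{161}\end{pmatrix},\qquad \lambda=\tfrac1{161}\big(\tfrac{341}9,\tfrac{1219}9,124,60\big)^T$$

is feasible for (7) and has value $8/7$. So $\delta^*=7/8$ is exact.

**Example 2.** Let $\varepsilon>0$, $\mathcal M=\{x\in\mathbb R^2:x_2\pm\varepsilon x_1\ge0\}$ and $x^*=0$, with objectives $x_1-x_2$ and $-x_1-x_2$. Lemma 1 gives $\delta^{\sup}=1$. The program of [9], recalled as (10) below, gives only $\varepsilon/(1+\varepsilon)$. In (7), the pair

$$H=\tfrac12\begin{pmatrix}0&0&1&-1\\1&1&0&0\end{pmatrix},\qquad\lambda=\tfrac12e$$

has value $1$, so $\delta^*=1$.

## 3 Multiplicative tolerance

For general $G$, Lemma 4 requires $\rho$ inequalities to hold at one point, and expectations no longer suffice. If each row of $R$ has a single nonzero entry, this is the symmetric plank problem, solved by Ball [2] on the basis of Bang's lemma [3]. Zhang [21] applied Ball's theorem to a conjecture of Rump, whose work [17] treats the analogous distance problem for square matrices. We need a version for sums of absolute values. The proof follows Ball's plan of first choosing a Euclidean structure, and then uses a tilted Gaussian measure in place of Bang's maximization over signs.

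**Lemma 6.** *The number $30\rho\ln(2\rho)+20\sqrt{q\ln(4q)}$ is $(q,\rho)$-admissible.*

*Proof.* Discard the functions with $h_j=0$ and the rows with $(Rh)_l=0$. If no row remains, there is nothing to prove. After rescaling and repeating rows, we may assume that all $h_j=1$ and that $R$ has $\rho$ rows, each with sum $1$. Choose coordinates in $\mathcal E$ and write

$$f_j(y)=\varphi_j^Ty+f_j(0),\qquad K=\{y:|a_i^Ty|\le1,\ i=1,\dots,q\}.$$

The vectors $a_i$ span the space. We replace any zero $a_i$ by a copy of a nonzero one.

*Choice of a Euclidean structure.* Among positive definite matrices $P$ with $y^TPy\le1$ on $K$, minimize

$$\Theta(P):=\sum_{l,j}R_{lj}\ln(\varphi_j^TP^{-1}\varphi_j)+\frac\rho q\sum_i\ln(a_i^TP^{-1}a_i).$$

These matrices form a bounded set. They satisfy $\psi^TP^{-1}\psi\ge\max_{y\in K}(\psi^Ty)^2$ for every $\psi$, so each term of $\Theta$ is bounded below. As $P$ approaches a singular matrix, $\max_i a_i^TP^{-1}a_i\to\infty$. Hence a minimizer $P$ exists. Put

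$$\Sigma:=P^{-1},\qquad \sigma_j:=(\varphi_j^T\Sigma\varphi_j)^{1/2}\ge1,\qquad \alpha_i:=(a_i^T\Sigma a_i)^{1/2}.$$

For each $i$ and $0\le t<1$, the matrix $(1-t)P+ta_ia_i^T$ is feasible. The derivative of its inverse at $t=0$ is $\Sigma-\Sigma a_ia_i^T\Sigma$. Minimality of $P$ therefore gives

$$\sum_{l,j}R_{lj}\frac{(\varphi_j^T\Sigma a_i)^2}{\sigma_j^2}+\frac\rho q\sum_{i'}\frac{(a_{i'}^T\Sigma a_i)^2}{\alpha_{i'}^2}\le2\rho.$$

From the term $i'=i$, and from the Cauchy–Schwarz inequality for the first sum, we obtain

$$\alpha_i\le\sqrt{2q},\qquad\sum_{l,j}R_{lj}\frac{|\varphi_j^T\Sigma a_i|}{\sigma_j}\le\sqrt2\,\rho.\tag{9}$$

*The measure.* Put $\theta:=2\ln(2\rho)$, $\tau:=\sqrt{2\ln(4q)}$ and $T:=\sqrt2\,\theta\rho+\sqrt{2q}\,\tau$. Define the convex functions

$$F_l(y):=\sum_jR_{lj}\frac{|\varphi_j^Ty+Tf_j(0)|}{\sigma_j}.$$

Let $\mu$ be the probability measure with density proportional to $\exp\big(\theta\sum_lF_l(y)-\frac12y^TPy\big)$. Let $\mu_l$ be defined in the same way with the term $F_l$ omitted.

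For $\psi\ne0$, write $y=y'+t\,\Sigma\psi/(\psi^T\Sigma\psi)^{1/2}$ with $\psi^Ty'=0$. Then $t=\psi^Ty/(\psi^T\Sigma\psi)^{1/2}$ and $y^TPy=y'^TPy'+t^2$. In both estimates below we condition on $y'$.

*Each $F_l$ is rarely small.* Take $\psi=\varphi_j$. Under $\mu_l$, the conditional density $g$ of $t$ is such that $\ln g(t)+t^2/2$ is convex. So for each $t_0$ there is $\zeta$ with

$$g(t)\ge g(t_0)\exp\big(\zeta(t-t_0)-\tfrac12(t-t_0)^2\big)\qquad\text{for all }t.$$

Integration shows that $g(t_0)\le1/\sqrt{2\pi}$. A variable with such a density has mean distance at least $\sqrt{2\pi}/4>3/5$ from every constant. Hence $\mathbb E_{\mu_l}F_l\ge3/5$, and Jensen's inequality gives

$$\mu\big(F_l\le\tfrac1{10}\big)=\frac{\mathbb E_{\mu_l}\big[e^{\theta F_l}\mathbf 1_{F_l\le1/10}\big]}{\mathbb E_{\mu_l}e^{\theta F_l}}\le \exp\big(\tfrac{\theta}{10}-\tfrac{3\theta}{5}\big)=\frac1{2\rho}.$$

*The point rarely leaves $TK$.* Take $\psi=a_i$. Under $\mu$, the conditional density of $t$ is proportional to $\exp(U(t)-t^2/2)$. By (9), $U$ is Lipschitz with constant $\Lambda:=\sqrt2\,\theta\rho/\alpha_i$. The ratio of this density to the normal density with mean $\Lambda$ and variance $1$ is nonincreasing, so $t$ is stochastically dominated by that normal law. The same holds for $-t$. Since $\alpha_i(\Lambda+\tau)\le T$,

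$$\mu\big(|a_i^Ty|>T\big)\le \exp(-\tau^2/2)=\frac1{4q}.$$

The $\rho+q$ exceptional events have total probability at most $3/4$. Take $y$ outside all of them. Then $y/T\in K$, and since $\sigma_j\ge1$,

$$\sum_jR_{lj}|f_j(y/T)|\ge\frac{F_l(y)}T\ge\frac1{10T}\qquad\text{for all }l.$$

Finally, $10T\le30\rho\ln(2\rho)+20\sqrt{q\ln(4q)}$. □

For comparison, at a nondegenerate basic solution the tolerance of [9, Theorems 2 and 3] is the optimal value of

$$\max\ \delta\quad\text{subject to}\quad DC^T\eta\ge\delta|D|G^T\eta,\ \ \eta\ge0,\ \ e^T\eta=1,\tag{10}$$

where $D=(A_B^{-1})^T$.

**Theorem 3** (Multiplicative tolerance). *Let $x^*$ be any efficient point of (1), let $G\ge0$ be nonzero, and let $\rho=\operatorname{rank}_+G\le s$. The value $\delta^*$ defined by (3) satisfies*

$$\delta^*\le\delta^{\sup}\le c_2\Big(\rho\ln(2\rho)+\sqrt{(s+k)\ln(2(s+k))}\Big)\,\delta^*,$$

*where $c_2$ is an absolute constant. If $x^*$ is a nondegenerate basic solution and $G>0$, then $\delta^*$ is at least the optimal value of (10).*

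*Proof.* The two inequalities follow from Lemmas 1, 2, 4 and 6, since $q=c_0(2r+\rho)\le3c_0r$.

For the last claim, let $(\eta,\delta)$ be feasible for (10) with $\delta>0$. Put

$$w:=\delta G^T\eta>0,\qquad H:=\big(-\operatorname{diag}(w)A_B^{-1},\ 0\big),\qquad\lambda:=\begin{pmatrix}DC^T\eta\\ \eta\end{pmatrix}.$$

Then $HM=\operatorname{diag}(w)$, $M^T\lambda=0$, $H\Gamma=0$ and $\delta\Gamma^T\lambda=w$. The inequality $|H|^Te\le\lambda$ follows from the constraints of (10). A large positive multiple of $(H,\lambda,w)$ therefore solves (3). □

**Remark 1.** For fixed $\delta$, system (3) is a linear feasibility problem of polynomial size, and its solvability is monotone in $\delta$. No factorization of $G$ is needed. When the system is written in standard form, solvability depends only on the signs of the minors of the augmented matrix. These minors are polynomials in $\delta$ of polynomial degree and bit size, and a finite positive $\delta^*$ is a root of one that is not identically zero. Thus $\delta^*$ is $0$, $\infty$, or lies strictly between $2^{-\ell}$ and $2^{\ell}$, with $\ell$ polynomial in the input size. Bisection then gives $\delta^*$ from below, with relative error $\varepsilon$, in time polynomial in the input size and $\log(1/\varepsilon)$.

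By Proposition 1, a term of order $\sqrt{s+k}$ is needed in Theorem 3. A term linear in $\rho$ is needed as well, so only the logarithms remain in question. The construction uses the skew-symmetric sign matrix, an extremal example familiar from Rump's work [17].

**Proposition 2.** *For every $s\ge2$ there are a nondegenerate instance and a matrix $G$ with $\operatorname{rank}_+G=s$ such that $\delta^{\sup}\ge1$ and $\delta^*\le2/(s-1)$.*

*Proof.* Let $S\in\mathbb R^{s\times s}$ have entries $S_{li}=\operatorname{sgn}(i-l)$. Take variables $(y,v)\in\mathbb R^{2s}$ and the constraints $y\ge0$ and $t:=v-Sy\ge0$. Let the $l$-th objective be $-y_l-e^Tt$, and let $G=(0,\ I)$. The origin is an efficient nondegenerate basic solution.

Suppose that $d=(y,v)$ satisfies $Md+\delta\Gamma|d|\ge0$ with $\delta<1$. Then $y,t\ge0$ and

$$y_l+e^Tt\le\delta|(Sy)_l|+\delta t_l\qquad\text{for all }l,$$

so $y\le\delta|Sy|$. If $y\neq0$, let $l$ be the first index with $y_1+\dots+y_l\ge e^Ty/2$. Then $y_l>0$ and $|(Sy)_l|\le y_l$, a contradiction. Hence $y=0$, and then $t=0$ and $d=0$. By Lemma 1, $\delta^{\sup}\ge1$.

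Now let $(H,\lambda,w)$ solve (3), and split $\lambda=(\lambda^1,\lambda^2,\lambda^3)$ according to the three blocks of rows of $M$. For $d=(y,Sy)$ we have $Md=(y,0,-y)$, so $M^T\lambda=0$ gives $\lambda^1=\lambda^3$. The choice $y=S_{j\bullet}^T$ gives

$$(s-1)w_{s+j}=H_{s+j,\bullet}Md\le|H_{s+j,\bullet}|\,(e^T,0,e^T)^T.$$

Put $W:=\sum_{j=1}^sw_{s+j}$, which is positive. Summing over $j$, we get $(s-1)W\le2e^T\lambda^3$. The fourth condition of (3) gives $\delta e^T\lambda^3\le W$. Hence $\delta\le2/(s-1)$. □

**Example 3.** Return to Example 1 with $G=C$. The percentage tolerance obtained in [9, Example 2] is $1/3$, while $\delta^{\sup}=7/17$. For $\delta=7/17$, system (3) is solved by

$$H=\begin{pmatrix}980&-3920&0&0\\-159&159&4284&-3060\end{pmatrix},\qquad w=\begin{pmatrix}8820\\7056\end{pmatrix},$$

and $\lambda=(1139,6001,4284,3060)^T$. So $\delta^*=7/17$ is again exact.
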